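# Dynamic MCMC Sampling on a Fixed Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, He, Sun and Yin proved that a contracting single-site coupling lets one maintain a sample from a changing Markov random field in near-linear space and polylogarithmic expected time per update. We give a short proof of their theorems for both approximate and perfect sampling. The hypotheses and space bounds are unchanged, and the update times improve by a doubly logarithmic factor. The simplification comes from running the chain on a randomly sized table of slots. Its schedule then never has to be edited, and the stored run can be repaired in a plain array.

## 1 Introduction

A Markov random field (MRF) describes a distribution on spin assignments to a graph by weights on the vertices and edges. Gibbs sampling draws from this distribution by repeatedly resampling one random vertex. In *dynamic sampling*, the graph and the weights undergo local changes, and a sample must be kept correct at much less than the cost of drawing a new one.

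The problem was introduced by Feng, Vishnoi and Yin [6]. Feng, He, Sun and Yin [4] solved it under a general coupling condition, by storing a whole run of the chain and editing it after each update. A later version of their work [5] extends the same method to simultaneous updates and to inference. Other approaches start from different hypotheses. The dynamic sampler of [3] needs spatial mixing that outpaces neighborhood growth, and that of [10] needs weak soft interactions. The recent general local sampler of [11] needs coupling independence under all pinnings and a lower bound on marginals.

**Our results.** We reprove the dynamic Gibbs sampling theorem [4, Theorem 3.2], with update time $O(CK\Delta^2\log n\log\frac n\epsilon)$. The same argument gives its companion for coupling from the past (CFTP) [4, Theorem 3.6], with update time $O(CK\Delta^2\log^2 n)$. The original bounds have additional factors $\log\log\frac n\epsilon$ and $\log\log n$, respectively. No result of [4] is assumed. Section 4 says which ideas are borrowed and which parts of the original proof disappear.

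**Organization of the paper.** Sections 2 and 3 state the problem and the theorems. Section 4 outlines the method, and Section 5 proves the one coupling estimate we need. Sections 6 and 7 give the two algorithms, and Sections 8 and 9 prove their lemmas. The proof for Gibbs sampling consists of Sections 5, 6 and 8.

## 2 Dynamic Sampling Problem

An MRF instance $\mathcal I=(V,E,Q,\Phi)$ consists of a simple graph with $n$ vertices and maximum degree $\Delta$, a set $Q$ of $O(1)$ spins, functions $\phi_v:Q\to\mathbb R_{\ge0}$, and symmetric functions $\phi_e:Q^2\to\mathbb R_{\ge 0}$. Its Gibbs distribution is
$$\mu(x)\propto\prod_{v\in V}\phi_v(x_v)\prod_{uv\in E}\phi_{uv}(x_u,x_v),$$
and $\Omega$ denotes the support of $\mu$. Let $\Gamma_v$ be the neighborhood of $v$. The marginal at $v$ given $\sigma\in Q^{\Gamma_v}$ is
$$\mu_v(c\mid\sigma)\propto\phi_v(c)\prod_{u\in\Gamma_v}\phi_{uv}(\sigma_u,c).\tag{1}$$
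As in [4], we assume that for every $v$ and $\sigma$ the right side is positive for some $c$.

**Dynamic MRF.** There are two kinds of update from $\mathcal I$ to $\mathcal I'$.

- A *vertex update* adds or deletes an isolated vertex.
- A *constraint update* adds an edge, deletes an edge, or replaces one function. In a replacement, at most one entry (up to symmetry) switches between zero and positive.

We write $S$ for the set consisting of the updated vertex or the two ends of the updated edge. A constraint update cannot both create and remove zeros, so it satisfies $\Omega\subseteq\Omega'$ or $\Omega'\subseteq\Omega$. The updates are chosen independently of the algorithm's randomness. The task is to keep an explicit sample for the current instance.

**Cost model.** We use the model of [4]. Words have $O(\log n)$ bits. Arithmetic on weights and uniform draws from a finite range or from $[0,1]$ take unit time. Evaluating a given local rule takes $O(\Delta)$ time; this applies to couplings of marginals, grand couplings and bounding-chain steps. To keep the bounds meaningful we take $n\ge2$, $\epsilon\le\frac12$, $\Delta\ge 1$ and $CK\ge1$.

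## 3 Main Results

### 3.1 Dynamic approximate sampling

A *local coupling* specifies a coupling $D_v^{\sigma,\tau}$ of $\mu_v(\cdot\mid\sigma)$ and $\mu_v(\cdot\mid\tau)$ for all $v,\sigma,\tau$. Given configurations $x,y$, let $(x^v,y^v)$ be obtained by redrawing the two spins at $v$ from $D_v^{x(\Gamma_v),y(\Gamma_v)}$. Write $H$ for Hamming distance.

**Condition 3.1 (contraction).** There are a local coupling and a function $\rho$ on $\Omega\times\Omega$, with $\rho(x,x)=0$ and $1\le\rho(x,y)\le n^d$ for $x\ne y$, such that for all $x,y,x',y'\in\Omega$:

1. (decay) $\sum_{v\in V}\delta_v(x,y)\le-\beta\rho(x,y)$, where $\delta_v(x,y)=\mathbb E\,\rho(x^v,y^v)-\rho(x,y)$;
2. (domination) $H(x,y)\le C\rho(x,y)$;
3. (Lipschitz) $|\rho(x,y)-\rho(x',y')|\le K\big(H(x,x')+H(y,y')\big)$.

This is Condition 3.1 of [4], since item 1 says that one coupled Gibbs step contracts $\rho$ in expectation by the factor $1-\beta/n$. Throughout, $d\ge1$ is a constant, $\beta=\Omega(1)$, and the parameters are common to all instances. Decreasing $\beta$ if necessary, we assume $\beta\le1$.

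**Theorem 3.2 (dynamic Gibbs sampling).** *Suppose that the instances before and after each update satisfy Condition 3.1, and let $\epsilon>\exp(-O(n))$. Then a sample within total variation distance $\epsilon$ of the current Gibbs distribution can be maintained in $O(n\log\frac n\epsilon)$ words. Each update takes expected time*
$$O\Big(CK\Delta^2\cdot\log n\cdot\log\frac n\epsilon\Big).$$

### 3.2 Dynamic perfect sampling

A *grand coupling* is a family of maps $g_v$ such that $g_v(\sigma,r)\sim\mu_v(\cdot\mid\sigma)$ for uniform $r\in[0,1]$. As in the proofs of [4], $g_v$ is determined by $\phi_v$ and the functions on the edges at $v$. Using the same $r$ for $\sigma$ and $\tau$ gives a local coupling.

We consider three settings. In the first two, $Q$ is partially ordered with greatest element $c_{\max}$ and least element $c_{\min}$, and every $\phi_v$ is positive at both.

- **Monotone.** Each $g_v(\cdot,r)$ preserves order, and each $\phi_e$ is positive at $(c_{\max},c_{\max})$ and $(c_{\min},c_{\min})$. Condition 3.1 holds with the coupling given by $g$.
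- **Anti-monotone.** Each $g_v(\cdot,r)$ reverses order, and each $\phi_e(c_{\max},c_{\min})$ is positive. Let $\mathrm{Par}(\mathcal I)$ have vertices $v_1,v_2$ for each $v\in V$ and edges $u_1v_2,u_2v_1$ for each $uv\in E$, with the functions and maps $g_v$ inherited from $\mathcal I$. Condition 3.1 holds for $\mathrm{Par}(\mathcal I)$ with the coupling given by $g$ and with $\rho=\sum_w\rho_w$, where $\rho_w$ depends only on the spins at $w$ and its neighbors.
- **Bounding chain.** A state $x$ assigns a nonempty subset of $Q$ to each vertex, and a step at $v$ writes $\{g_v(\sigma,r):\sigma\in\prod_{u\in\Gamma_v}x_u\}$. From every pair of states, one step with common uniform $(v,r)$ contracts the expected Hamming distance by the factor $1-\beta/n$. Here we put $C=K=1$.

**Theorem 3.3 (dynamic CFTP).** *Suppose that one of these settings holds, with the same $g$, before and after each update. Then an exact sample from the current Gibbs distribution can be maintained in $O(n\log n)$ words. Each update takes expected time $O(CK\Delta^2\log^2n)$.*

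## 4 Technique Overview

We keep the basic idea of [4]: store a run of the chain, and after an update replace it by a coupled run for the new instance. The drift estimate in Lemma 5.1 and the view of CFTP as a single-site dynamics also come from [4].

Much of the work in [4] arises because the *schedule*, the sequence of chosen vertices, must change whenever $n$ does. We instead place the vertices in $N\ge n$ slots and let the chain choose slots. Adding or deleting a vertex then only changes whether a slot is occupied. We keep $N$ uniform in $\{n,\dots,2n-1\}$, a device borrowed from history-independent arrays [8, 2]. Any given update changes $N$ with probability $O(1/n)$, and in that case we can afford to start again. The resulting bound holds in expectation for each update, without amortization.

With the schedule fixed, the run is an array in which each entry depends on at most $\Delta$ earlier entries. We repair it by change propagation [1], which recomputes in time order the entries whose inputs have changed. The algorithm never needs to know the set of vertices at which the two runs disagree.

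This removes the following parts of [4]:

- the length adjustment and the couplings that insert or delete steps (Section 6.1 there);
- the dynamic data structure built on an order-statistic tree (Theorem 6.5);
- the balls-into-bins estimate (proof of Lemma 6.6);
- the three auxiliary structures for tracking disagreements, and their case analysis (Section 8.2).

For CFTP, we check that each of the three auxiliary chains itself satisfies Condition 3.1. This replaces the separate analyses in Sections 9.1–9.3 of [4].

## 5 Preliminaries

A *single-site dynamics* consists of an alphabet $\Sigma$ of size $O(1)$, rules $P_v(\cdot\mid\sigma)$ for redrawing the symbol at $v$ given $\sigma\in\Sigma^{\Gamma_v}$, a set $\Lambda\subseteq\Sigma^V$ closed under these redraws, and a start state in $\Lambda$. It is *contractive* if Condition 3.1 holds with $P_v,\Lambda$ in place of $\mu_v,\Omega$. Gibbs sampling is the case $P_v=\mu_v$, $\Lambda=\Omega$.

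We place the vertices in $N\ge n$ slots and identify each vertex with its slot. Step $t$ of a *run* picks a uniform slot $v_t$ and redraws its symbol, doing nothing if the slot is vacant. For Gibbs sampling, every step preserves $\mu$.

**Lemma 5.1 (drift).** *Fix a contractive dynamics and $S\subseteq V$. Let $(X_t,Y_t)$ be a process in $\Lambda\times\Lambda$ whose step $t$ picks a uniform slot $v_t$, independently of the past, and changes nothing outside $v_t$. Suppose that the step follows the coupling $D$ whenever $v_t\in V\setminus S$. Then*
$$\mathbb E\,\rho(X_t,Y_t)\le e^{-\beta t/N}\,\mathbb E\,\rho(X_0,Y_0)+\frac{2K|S|}{\beta}.$$

*Proof.* Condition on the past, and let $(x,y)$ be the current pair. A step at $v\in V\setminus S$ changes $\rho$ by $\delta_v(x,y)$ in expectation. The outcome of a step at $v\in S$ differs from $(x^v,y^v)$ in at most one coordinate of each configuration, so its expected change is at most $\delta_v(x,y)+2K$. Averaging over the slots bounds the next expected value by $(1-\beta/N)\rho(x,y)+2K|S|/N$. Iterate and sum the geometric series. ∎

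Taking $S=\emptyset$, two runs coupled by $D$ from any states of $\Lambda$ satisfy
$$\Pr[X_t\ne Y_t]\le N^d e^{-\beta t/N}.\tag{2}$$
Also, decay at a pair $(x,x)$ forces every $\delta_v(x,x)$ to vanish. Hence
$$D_v^{\sigma,\sigma}\text{ is supported on the diagonal whenever }\sigma=x(\Gamma_v)\text{ for some }x\in\Lambda.\tag{3}$$

## 6 Dynamic Gibbs Sampling

Suppose that every instance carries a contractive dynamics and that updates have two properties.

- **(U1)** The rules and the start state change only on $S$. The new start values are computed deterministically in $O(\Delta)$ time.
- **(U2)** A constraint update has $\Lambda\subseteq\Lambda'$ or $\Lambda'\subseteq\Lambda$, and the update itself tells us which.

The run length $T$ is a function of the capacity $N$. Let $\ell$, with $1\le\ell\le\mathrm{Poly}(n)$, bound $T/N$ for all capacities possible before and after the update.

### 6.1 Data structure

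The *log* is an array of pairs $(v_t,a_t)$ indexed by *positions* $t=1-N,\dots,T$. The positions $t\le0$ list each slot once, with its start value. A position $t\ge1$ is a *step*; it records the chosen slot and the symbol written there. Values in vacant slots are ignored.

Each slot has a sorted array of its positions, and the value at the last one is its symbol in the final state $X_T$. We also keep an explicit copy of $X_T$, a scratch copy $b$ of the array $a$, a stack of vacant slots, and a search tree from vertex names to slots. All this occupies $O(n\ell)$ words. It can be built in $O(\Delta n\ell\log n)$ time by simulating a run.

The *inputs* of a step $t$ are the last positions before $t$ of the neighbors of $v_t$. They hold $X_{t-1}(\Gamma_{v_t})$. The *readers* of a position $s$ are the steps having $s$ as an input. These are the steps at neighbors of $v_s$ that come after $s$ and before the next position of $v_s$, if there is one. By binary search, inputs and readers can be listed in $O(\Delta\log n)$ time plus $O(1)$ per reader.

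**Condition 6.1 (invariant).** The capacity $N$ is uniform in $\{n,\dots,2n-1\}$. The updates and capacities so far determine the slot assignment and the start state. Given these updates and capacities, the log is distributed as a $T$-step run of the current dynamics.

Initially we draw $N$ and build the log.

### 6.2 Vertex updates

First adjust the capacity using fresh randomness.

- *From $n$ to $n+1$ vertices.* If $N=n$, and otherwise with probability $\frac1{n+1}$, redraw $N$ uniformly from $\{2n,2n+1\}$.
- *From $n+1$ to $n$ vertices.* If $N\ge2n$, set $N=n$ with probability $\frac12$, and otherwise redraw $N$ uniformly from $\{n,\dots,2n-1\}$.

Both rules keep $N$ uniform. In the first, each retained value has probability $\frac1n\cdot\frac n{n+1}=\frac1{n+1}$, and the two new values share the rest equally. In the second, each value has probability $\frac1{n+1}+\frac1{n(n+1)}=\frac1n$. In both, $N$ changes with probability $\frac2{n+1}$.

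If $N$ changes, rebuild everything from the new start state with a fresh run. This contributes $O(\Delta\ell\log n)$ to the expected time.

Otherwise, a deleted vertex vacates its slot. An added vertex takes a vacant slot, writes its start value, and writes an independent draw from its rule at each step of that slot. There are $T/N\le\ell$ such steps in expectation. An isolated vertex has no inputs and no readers, so Condition 6.1 is preserved.

### 6.3 Constraint updates

Let $D$ be the coupling of whichever of the two dynamics has the larger state set in (U2). Outside $S$ their rules agree, so there $D$ couples the old rule with the new rule $P'_v$. Inputs and readers refer to the new graph.

> **Algorithm 1: Repair**
>
> 1. Put all positions of the vertices of $S$ into a set $W$, stored as a balanced search tree.
> 2. While $W\neq\emptyset$, remove its least element $t$, put $v=v_t$, and *process* $t$:
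>    - If $t\le0$, set $b_t$ to the new start value at $v$.
>    - If $t\ge1$, let $\sigma$ and $\tau$ be the values of $a$ and $b$ at the inputs of $t$. For $v\in S$, draw $b_t$ from $P'_v(\cdot\mid\tau)$. For $v\notin S$, draw $b_t$ as the second coordinate of $D_v^{\sigma,\tau}$, conditioned on the first being $a_t$.
>    - If $b_t\ne a_t$, insert the readers of $t$ into $W$.
> 3. At each processed position, copy $b_t$ to $a_t$, and also to the final state if $t$ is last in its slot.

**Lemma 6.2 (repair).** *Algorithm 1 preserves Condition 6.1. If it processes $R$ positions, then $\mathbb E R=O(CK\Delta\ell)$. Charging $O(\Delta)$ per draw, it runs in time $O(R\Delta\log n)$.*

The proof is in Section 8. Together with Section 6.2, the lemma shows that Condition 6.1 can be maintained with
$$O(n\ell)\text{ words and }O(CK\Delta^2\ell\log n)\text{ expected time per update.}\tag{4}$$

### 6.4 The dynamic Gibbs sampler

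*Proof of Theorem 3.2.* Apply the construction to Gibbs sampling. Property (U2) was noted in Section 2.

For (U1), visit the vertices of $S$ that are present in $\mathcal I'$, one at a time. Give each the first spin of positive weight in (1), with respect to $\mathcal I'$ and the current start state. All factors meeting $S$ become positive and the others are unchanged, so the new start state is feasible. One such pass over all of $V$, from any configuration, gives the first start state.

Set
$$T=\Big\lceil \frac N\beta\ln\frac{N^d}{\epsilon}\Big\rceil$$
and report $X_T$. Apply (2) with $Y_0\sim\mu$. Given the capacities, the law of $X_T$ is within $\epsilon$ of $\mu$, and therefore it is so unconditionally. We may take $\ell=O(\log\frac n\epsilon)$, which is $O(n)$ by the assumption on $\epsilon$. The costs follow from (4). ∎

## 7 Dynamic CFTP

### 7.1 The envelope dynamics

Each of the three settings has a standard *envelope* dynamics [12, 7, 9], whose step at $v$ writes $\hat g_v(\sigma,r)$ for uniform $r$. In the first two, a symbol is a pair of spins, and we write $\sigma=(\sigma^+,\sigma^-)$.

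| Setting | $\hat g_v(\sigma,r)$ | Start symbol | $\Lambda$ |
|---|---|---|---|
| monotone | $(g_v(\sigma^+,r),\,g_v(\sigma^-,r))$ | $(c_{\max},c_{\min})$ | $\Omega\times\Omega$ |
| anti-monotone | $(g_v(\sigma^-,r),\,g_v(\sigma^+,r))$ | $(c_{\max},c_{\min})$ | $\Omega_{\mathrm{Par}(\mathcal I)}$ |
| bounding chain | $\{g_v(\eta,r):\eta\in\prod_u\sigma_u\}$ | $Q$ | $(2^Q\setminus\{\emptyset\})^V$ |

In the second row, the pair at $v$ gives the spins at $v_1$ and $v_2$.

A pair $(c^+,c^-)$ *covers* the spins $c$ with $c^-\le c\le c^+$, and a set covers its elements. The symbols $(c,c)$ and $\{c\}$ are *collapsed*; they cover only $c$. Both terms apply to states coordinatewise. The following facts are immediate from the table and the order properties of $g$.

- The start state covers every configuration.
- If $\sigma$ covers $\eta$, then $\hat g_v(\sigma,r)$ covers $g_v(\eta,r)$.
- A collapsed state stays collapsed.

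**Lemma 7.1.** *With the coupling that shares $r$, the envelope is contractive with parameters $(\beta,C,2K,2d)$. It satisfies (U1) and (U2), and $\Lambda$ contains a collapsed state.*

Put $L=\lceil\frac N\beta\ln N^{2d+1}\rceil$. Comparing a run with one started at a collapsed state, (2) gives
$$\Pr[X_L\text{ is not collapsed}\mid X_0=x]\le\frac1N\qquad\text{for every }x\in\Lambda.\tag{5}$$

### 7.2 The dynamic perfect sampler

We maintain the log of the envelope with $T=2L$. The real numbers $r$ are not stored. To *recover* one for a non-idle step $t$ with input values $\sigma$, make independent uniform trials $r$ until $\hat g_{v_t}(\sigma,r)=a_t$. The conditioned draw in Algorithm 1 is then $\hat g_{v_t}(\tau,r)$.

> **Algorithm 2: Dynamic CFTP**
>
> 1. Update the log as in Section 6, keeping a count of the non-collapsed symbols in $X_T$.
> 2. If $X_T$ is collapsed, report the configuration it covers.
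> 3. Otherwise, draw $z\sim\mu$ afresh for the current instance. For each non-idle step $t$ in order, recover $r_t$ and set $z(v_t)\leftarrow g_{v_t}(z(\Gamma_{v_t}),r_t)$. Report $z$, leaving the log unchanged.

**Lemma 7.2.** *The recoveries in Algorithm 1 use $O(\mathbb ER)$ trials in expectation. Line 3 of Algorithm 2 can be implemented with $O(n)$ extra words so that it contributes $O(\Delta\log^2n)$ to the expected update time.*

Both lemmas are proved in Section 9.

*Proof of Theorem 3.3.* Condition on the capacities, and imagine executing line 3 whether or not $X_T$ is collapsed.

Suppose a log is generated from independent uniform pairs $(v_t,r_t)$. Given that log, the $r_t$ are independent, and each is uniform on the set of values producing $a_t$ from the inputs of $t$. Recovery samples exactly this conditional law. By Condition 6.1, line 3 therefore applies $T$ ordinary Gibbs steps to an independent sample from $\mu$, so its result has law $\mu$. This result is covered by $X_T$. When $X_T$ is collapsed, it thus equals the configuration in line 2. Hence the reported sample is exact.

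The costs follow from (4), with $\ell=O(\log n)$, and Lemma 7.2. If the previous sample came from line 3, we also rewrite the whole explicit sample. By (5) this happens with probability at most $1/n$, so it adds $O(\log n)$ expected time. ∎

## 8 Proofs for Dynamic Gibbs Sampling

*Proof of Lemma 6.2.* Condition on the capacities.

**Correctness.** Consider the *full sweep*, which processes every position of every occupied slot in increasing order. Let $(X_t)$ and $(Y_t)$ be the processes recorded in $a$ and $b$. Let $\mathcal F_t$ consist of $(v_s,a_s,b_s)_{s<t}$ and $v_t$.

The values $b_s$ with $s<t$ use only earlier parts of the log and fresh randomness. So $v_t$ is uniform given $(v_s,a_s,b_s)_{s<t}$, and $a_t$ follows the old rule given $\mathcal F_t$. When $v_t\in V\setminus S$, the pair $(a_t,b_t)$ therefore has conditional law $D_{v_t}^{\sigma,\tau}$, and $b_t$ follows the new rule. When $v_t\in S$, it follows the new rule by construction. Thus $(Y_t)$ is a run of the new dynamics.

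Algorithm 1 also works in increasing order, because readers come later than the positions they read. It processes $t$ exactly when
$$v_t\in S,\quad\text{or}\quad a_s\ne b_s\text{ for some input }s\text{ of }t.\tag{6}$$
At every other position the full sweep leaves $b_t=a_t$, by (U1) if $t\le0$ and by (3) if $t\ge1$. The two procedures therefore produce the same joint law of $a$ and $b$.

**Number of processed positions.** Both runs lie in the larger state set of (U2), so Lemma 5.1 applies with the potential of that dynamics. The start states differ in at most two places, so $\rho(X_0,Y_0)\le2K$. For all $t$,
$$\mathbb E\,H(X_t,Y_t)\le C\Big(2K+\frac{4K}\beta\Big)\le\frac{6CK}\beta.$$
By (6), step $t$ is processed only if $v_t$ lies in $S$ or is adjacent to a vertex where $X_{t-1}$ and $Y_{t-1}$ differ. There are at most $2+\Delta H(X_{t-1},Y_{t-1})$ such slots, and $v_t$ is uniform given the past. Hence
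$$\mathbb ER\le2+\frac TN\Big(2+\frac{6CK\Delta}\beta\Big)=O(CK\Delta\ell).$$

**Time.** Each processed position needs $O(\Delta)$ searches and at most one draw. Charge each insertion into $W$, including repeated ones, to the position inserted. That position is eventually processed, and it is inserted at most once initially and once per input. So there are $O(R\Delta)$ operations, each costing $O(\log n)$. ∎

## 9 Proofs for Dynamic CFTP

*Proof of Lemma 7.1.* The positivity assumptions put the start state in $\Lambda$. The start symbol is the same for all instances and $g_v$ changes only on $S$, which gives (U1). Property (U2) holds because an update cannot both create and remove zeros. The collapsed state covering any $z\in\Omega$ lies in $\Lambda$.

For bounding chains, contractivity with $\rho=H$ is the hypothesis.

In the monotone setting, each coordinate performs Gibbs sampling, so $\Lambda$ is closed. Use the potential $\rho(x^+,y^+)+\rho(x^-,y^-)$ and add the two decay inequalities.

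In the anti-monotone setting, use the potential of $\mathrm{Par}(\mathcal I)$. An envelope step at $v$ performs Gibbs steps at the non-adjacent vertices $v_1$ and $v_2$, so $\Lambda$ is closed. These vertices lie on opposite sides of a bipartite graph, so they also have no common neighbor. Thus no term $\rho_w$ depends on both, and the expected change of $\rho$ is $\delta_{v_1}+\delta_{v_2}$. Summing over $v$ gives decay.

In the last two settings, the Hamming distance counted in spins is between one and two times the distance counted in pairs. This gives the constants $C$ and $2K$. The potentials vanish on equal states and otherwise lie between $1$ and $(2n)^d\le n^{2d}$. ∎

*Proof of Lemma 7.2.* Condition on the capacities. For a non-idle step $t$ with input values $\sigma$, put $w_t=1/P_{v_t}(a_t\mid\sigma)$. For an idle step put $w_t=0$. Given the log, recovery at $t$ takes $w_t$ trials in expectation. Summing over the possible values of $a_t$ gives
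$$\mathbb E[w_t\mid\text{the past and }v_t]\le|\Sigma|=O(1).\tag{7}$$

**Recovery in Algorithm 1.** By (6), whether step $t$ is processed is determined by $\mathcal F_t$. So (7) bounds the expected number of trials by $|\Sigma|\,\mathbb ER$.

**Recovery in line 3.** Now consider the updated log, and let $B$ be the event that $X_T$ is not collapsed. If $t\le L$, at least $L$ steps follow $t$. By (5), $B$ then has probability at most $1/N$ given the log through step $t$. If $t>L$, then $B$ implies that $X_L$ is not collapsed. That event has probability at most $1/N$ and is determined before step $t$. In both cases (7) gives
$$\mathbb E[w_t\mathbf 1_B]\le|\Sigma|/N.$$
The expected total number of trials is therefore $O(T/N)=O(\log n)$.

**The fresh sample.** We use Wilson's read-once CFTP [13]. Generate independent blocks of $L$ steps, and call a block *good* if it collapses the envelope from its start state. By (5), this has probability $\gamma\ge\frac12$. Take the configuration produced by the first good block, and apply the following blocks to it as Gibbs steps. Return the value it holds just before the next good block.

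Let $\nu$ be the law of the configuration produced by a good block, and let $M$ be the Gibbs transition kernel of a block conditioned on not being good. Stationarity gives $\mu=\gamma\nu+(1-\gamma)\mu M$. Iterating,
$$\mu=\sum_{k\ge0}\gamma(1-\gamma)^k\,\nu M^k,$$
which is the law of the returned configuration. The procedure stores $O(n)$ words and uses at most four blocks in expectation.

Apart from the trials already counted, line 3 thus takes expected time $O(\Delta T\log n)$ when it is executed. Since $\Pr[B]\le1/N$, its contribution is $O(\Delta\log^2n)$. ∎

## 10 Conclusion and Open Problems

Both dynamic sampling theorems of [4] follow from one drift inequality and one repair procedure on a fixed schedule. The method still stores the entire run, so it does not address the question in [4] of achieving sublinear extra space. It also uses an envelope to certify exactness. We do not know whether Condition 3.1 alone suffices for exact dynamic sampling within the bounds of Theorem 3.3.
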